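\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{protocol}{Protocol}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ke}{\kappa_{\mathrm{e}}}

\begin{document}
\title{Asymptotically Optimal Communication for Byzantine-Resilient Task Replication with Local Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central node replicates each of $p$ sub-tasks at $\rho=s+u$ of $n$ workers, up to $s$ of them malicious. It must recover every result while computing at most $c$ sub-tasks itself. We determine how much communication deterministic zero-error protocols need when results are long. If each worker sends a single message, then to first order in $p$ the optimum over balanced allocations is $pn/\min\{n-s,\,n-2s+cu\}$ result-sized symbols, compared with $p\rho$ previously. This holds for all $c\ge\lfloor s/u\rfloor$, apart from the boundary case $(n,\rho,c)=(s+2,s+1,s)$, and smaller $c$ is infeasible for large $p$. The converse covers nonlinear encoders. The matching scheme is explicit and runs in polynomial time. With a short second round, every allocation of replication $\rho$ attains its cut-set bound for erasures together with its least possible number of local computations. When both directions of each link are charged, no amount of interaction saves more than $c\rho/u$ further symbols.
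\end{abstract}

\section{Introduction}
Large computations are routinely split into sub-tasks and handed to worker machines that cannot all be trusted. If the sub-tasks have no algebraic structure, the natural protection is replication. Outvoting $s$ malicious workers takes $2s+1$ copies of each sub-task \cite{draco}. Hofmeister, Ma{\ss}ny, Yaakobi and Bitar \cite{hmyb} showed that $\rho=s+u$ copies suffice for gradient coding, for any $u\ge1$, if the central node performs $\lfloor s/u\rfloor$ \emph{local computations} of its own. Their interactive scheme was extended to general allocations in \cite{jain,whm}. These works recover a sum of results.

Rajesh, Karamchandani and Prabhakaran \cite{rkp} posed the problem of recovering all $p$ results from $n$ workers. They measure a protocol by its replication $\rho$, its local computations $c$ and its communication $\kappa$. They give a lower bound on $c$ for balanced allocations and match it for cyclic ones. Their one-shot protocol collects every copy of every result, so $\kappa=p\rho$. Their interactive protocol collects only about $p$ symbols, but it asks the other holders of each result to confirm it. Forwarding the results for confirmation, which \cite{rkp} does not charge, brings the traffic on point-to-point links back to at least $p\rho$. No lower bound on $\kappa$ is given there.

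We determine the tradeoff among all three quantities, for deterministic zero-error protocols and long results. Theorem~\ref{th:main} concerns one-shot protocols. For $c\ge\lfloor s/u\rfloor$ and $(n,\rho,c)\ne(s+2,s+1,s)$, the optimum over balanced allocations satisfies
\begin{equation}\label{eq:main}
\lim_{p\to\infty}\frac{\kappa}{p}=\frac{n}{\min\{n-s,\;n-2s+cu\}}.
\end{equation}
Here $n-2s$ is the Singleton bound for $s$ errors and $n-s$ is the bound for $s$ erasures. Each local computation closes $u$ of the gap between them. Outside the excluded case, $\lceil s/u\rceil$ local computations therefore make malicious workers no more costly than silent ones, without feedback or secret keys.

Two further results address a given allocation, which may need fewer than $\lfloor s/u\rfloor$ local computations. On every allocation of replication $\rho$, two rounds attain the erasure bound together with the least possible $c$ (Theorem~\ref{th:two}). On random allocations of polynomial size, with a sufficient honest majority, one shot nearly attains the erasure bound with one extra local computation (Theorem~\ref{th:random}).

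For $c=0$ our problem is multi-source network error correction, whose capacity is known \cite{dikaliotis,halbawi}. Pruning a decoded list with trusted side information goes back to Guruswami \cite{side}. Closest to our scheme is that of Soleymani, Ali, Mahdavifar and Avestimehr \cite{sama}, who approach the erasure bound in this way for polynomial computations. Their workers and central node compute on coded inputs, and their bound on the number of trusted evaluations grows as the gap to the erasure bound shrinks. Here each worker knows only its own uncoded results, the central node can compute only original sub-tasks, and $c$ stays fixed as the gap vanishes.

Our code is a variant of folded Reed--Solomon codes \cite{gr}. Its analysis adapts the linear-algebraic decoder of \cite{gw}, the folded Wronskian argument of \cite{gk}, and the use of that argument for list sizes in \cite{sri,cz}. The main new ingredient is a Wronskian bound that depends on how a space of candidates projects onto the individual sub-tasks. It implies that when this space is large, a single local computation removes all but a few of its dimensions.

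Section~\ref{sec:setting} fixes the model and Section~\ref{sec:lb} gives the lower bounds. Section~\ref{sec:one} constructs the one-shot protocol and proves \eqref{eq:main}. Section~\ref{sec:given} treats arbitrary and random allocations.

\section{Problem Setting}\label{sec:setting}
We use the model of \cite{rkp}. Sub-task $i\in[p]$ has a result $x_i\in\{0,1\}^b$, called one \emph{symbol}, and every tuple $x=(x_1,\dots,x_p)$ is possible. An allocation $\A\in\{0,1\}^{p\times n}$ gives worker $j$ a set $\cD_j$ of sub-tasks. For $T\subseteq[p]$, let $\cN(T)$ be the set of workers holding some sub-task of $T$. We identify row $i$ of $\A$ with $\cN(\{i\})$. Throughout, every row has size $\rho=s+u\le n$, where $s,u\ge1$. The allocation is \emph{balanced} if all $\cD_j$ have the same size. The \emph{cyclic} allocation uses each of the $n$ cyclic intervals of length $\rho$ equally often.

Up to $s$ workers are malicious. They may collude and they know everything. Protocols are deterministic and must always output $x$. In each round the central node sends requests over point-to-point links and receives replies. An honest reply depends only on the worker's results and the history of its link. Messages are self-delimiting, and a missing or malformed one is replaced by a default. The central node may at any time learn a result of its choice by a local computation. In a \emph{one-shot} protocol it sends nothing, and worker $j$ sends a single message $f_j(x)$ that depends only on $(x_i)_{i\in\cD_j}$.

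Besides $\rho$, we track two worst-case costs.
\begin{itemize}
\item \textbf{Local computations:} the number $c$ of results that the central node computes.
\item \textbf{Communication:} the number $\kappa$ of symbols (bits divided by $b$) sent over all links, in both directions.
\end{itemize}
Only the workers' messages are charged in \cite{rkp}. The two conventions agree for one-shot protocols.

Take the least $\kappa$ among one-shot protocols for $\A$ with at most $c$ local computations, and let $\kappa_1(\A,c)$ be its lower limit as $b\to\infty$. Define $\kappa_\infty(\A,c)$ in the same way with any number of rounds allowed. All our upper bounds also hold for the upper limit. Let $c^*(\A)$ be the least $c$ that is achievable for every $b$ with unlimited communication. It is at most $\lfloor s/u\rfloor$ \cite[Remark~2]{rkp}.

\section{Communication Lower Bounds}\label{sec:lb}
Call rates $R_1,\dots,R_n\ge0$ \emph{admissible} if
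\begin{equation}\label{eq:cut}
\sum_{j\in\cN(T)\setminus B}R_j\ge|T|\quad\text{for all }T\subseteq[p],\ |B|\le s.
\end{equation}
These are the cut-set conditions for $s$ silent workers. Let $\ke(\A)$ be the least sum of admissible rates.

\begin{rem}\label{rem:cyclic}
Taking $T=[p]$ and averaging over $B$ gives $\ke(\A)\ge pn/(n-s)$. The cyclic allocation attains this with $R_j=p/(n-s)$. Indeed, \eqref{eq:cut} is clear if $\cN(T)=[n]$. Otherwise $\cN(T)$ contains at most $|\cN(T)|-\rho+1$ intervals of length $\rho$, so $|T|\le(|\cN(T)|-s)p/n$.
\end{rem}

\begin{proposition}\label{prop:cut}
For every allocation $\A$ and every $c$,
\[\kappa_1(\A,c)\ge\kappa_\infty(\A,c)\ge\ke(\A)-c\rho/u .\]
\end{proposition}

The proof is in Appendix~\ref{app:cut}. One-shot protocols face a stronger attack when $cu<s$. The adversary spends $cu$ workers on the symmetrization attack of \cite{hmyb,rkp}, which uses up every local computation. It spends the rest on a collision of the encoders, as in the generalized Singleton bound \cite{st}. Part~(a) below is due to \cite{rkp} and is included for completeness.

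\begin{proposition}\label{prop:attack}
Let $\A$ be balanced with $\beta$ distinct rows, and let $p>c\beta$.
\begin{enumerate}
\item[(a)] If $(c+1)u\le s$, then $c^*(\A)>c$.
\item[(b)] If $cu<s<(c+1)u$ and $k=n-2s+cu$, then
\[\kappa_1(\A,c)\ge\frac{p-c}{k/n+c\beta/p}.\]
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts we find tuples $x^0,\dots,x^{c+1}$ and one behavior of the workers that each tuple explains with at most $s$ liars. The sets on which $x^1,\dots,x^{c+1}$ differ from $x^0$ will be nonempty and disjoint. When the truth is $x^0$, the $c$ local computations miss one of these sets, say that of $x^l$. The central node then has the same view when the truth is $x^l$, so it errs.

(a) Some row $N$ is shared by sub-tasks $i_1,\dots,i_{c+1}$. Obtain $x^l$ from an arbitrary $x^0$ by changing result $i_l$. Take disjoint $u$-sets $E_1,\dots,E_{c+1}\subseteq N$. The workers of $E_l$ follow the protocol on $x^l$, and all others follow it on $x^0$. The liars lie in $\bigcup_lE_l$ under $x^0$, and in $N\setminus E_l$ under $x^l$. These sets have size at most $s$.

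(b) Fix a one-shot protocol with communication $\kappa$. Some vector $(\ell_j)$ of message lengths occurs for at least $2^{pb}/(\kappa b+1)^n$ tuples. Write $\ell(S)=\sum_{j\in S}\ell_j$. By balance, the average of $\ell(N)$ over the $p$ rows $N$ is $(\rho/n)\ell([n])$. Rows that occur at most $c$ times account for at most $c\beta$ sub-tasks. So some row $N$ occurs more than $c$ times and has
\[\ell(N)\ge(\rho/n-c\beta/p)\,\ell([n]).\]
Let $i_1,\dots,i_c$ be sub-tasks with this row. Let $B$ consist of the $n-k=2s-cu<\rho$ workers of $N$ with the largest $\ell_j$, and put $K=[n]\setminus B$. Since $\ell(B)\ge\frac{n-k}{\rho}\ell(N)$,
\begin{equation}\label{eq:K}
\ell(K)\le(k/n+c\beta/p)\,\kappa b .
\end{equation}

Suppose that $\ell(K)<(p-c)b-n\log_2(\kappa b+1)$. Then two distinct tuples $x^0,x^{c+1}$ agree on $i_1,\dots,i_c$ and produce the same messages on $K$. For $1\le l\le c$, obtain $x^l$ from $x^0$ by changing result $i_l$. Inside $B$, take disjoint sets $E_1,\dots,E_c$ of size $u$ and $E_{c+1}$ of size $s-cu$. Each worker $j\in E_l$ sends $f_j(x^l)$, and every other worker sends $f_j(x^0)$.

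The liars lie in $\bigcup_lE_l$ under $x^0$, in $N\setminus E_l$ under $x^l$ for $1\le l\le c$, and in $B\setminus E_{c+1}$ under $x^{c+1}$. Each of these sets has size $s$, so the protocol errs. The supposition is therefore false. Combine this with \eqref{eq:K} and let $b\to\infty$.
\end{proof}

\section{One-Shot Communication}\label{sec:one}
We now match these bounds. Each worker lays out its results as the coefficients of one polynomial, with zeros for the sub-tasks it lacks and a short gap after each sub-task. It sends the values of this polynomial on a geometric progression.

\subsection{One-Shot Protocol}
Fix admissible rates with sum $\kappa_0$, and note that $\kappa_0\ge p$. Let $q$ be the least power of two with $q\ge11\kappa_0b$, and let $\gamma$ generate $\F^*$. Write each result as $m=\lceil b/\log_2q\rceil$ elements of $\F$, with $b$ so large that $m\ge4n$. Put
\begin{align*}
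g&=\lceil\sqrt{nm}\rceil, & M&=m+g,\\
w&=\lceil4\kappa_0m/g\rceil, & \ell_j&=\lceil R_jM\rceil+2w .
\end{align*}
Then $2n\le g\le m$ and $p\le w\le5\kappa_0\sqrt{m/n}$. Hence
\begin{equation}\label{eq:length}
\sum_j\ell_j\le\kappa_0m\bigl(1+17\sqrt{n/m}\bigr),
\end{equation}
and both $\sum_j\ell_j$ and $pM$ are less than $q-1$. Choose disjoint sets $P_1,\dots,P_n$, where $P_j$ consists of $\ell_j$ consecutive powers of $\gamma$. Let $P_j^-$ be its first $\ell_j-w$ points.

The \emph{slot} of sub-task $i$ is
\[V_i=\operatorname{span}\{X^{(i-1)M+a}:0\le a<M\}\subseteq\F[X].\]
Let $V=\bigoplus_iV_i$. Let $\pi_i$ be the projection of $V$ onto $V_i$, and put $\pi^j=\sum_{i\in\cD_j}\pi_i$. A subspace $G\subseteq V$ is \emph{graded} if $G=\bigoplus_i\pi_iG$. Let $V^\circ$ be spanned by the first $m$ monomials of every slot. We identify the tuple $x$ with the polynomial in $V^\circ$ whose coefficients in slot $i$ are $x_i$. The encoders are the linear maps
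\[f_j(x)=\bigl((\pi^jx)(\alpha)\bigr)_{\alpha\in P_j}.\]
By \eqref{eq:length}, they send
\begin{equation}\label{eq:cost}
\kappa_0\Bigl(1+O\bigl(\sqrt{n\log(\kappa_0b)/b}\bigr)\Bigr)
\end{equation}
symbols in total, with an absolute implied constant.

Given received messages $y_1,\dots,y_n$, the \emph{list} $\cL$ is the set of $x\in V^\circ$ with $f_j(x)=y_j$ for at least $n-s$ workers. It contains the true tuple.

\begin{protocol}[One-shot protocol]\label{prot:one}\leavevmode
\begin{enumerate}
\item Each worker $j$ sends $f_j(x)$.
\item Find an affine space $\mathcal H\supseteq\cL$ by Lemmas~\ref{lem:interp} and~\ref{lem:prune} below.
\item While $\mathcal H$ has more than one point, locally compute a sub-task $i$ that maximizes $\dim\pi_i\mathcal H$. Keep only the points of $\mathcal H$ that agree with its result.
\item Output the remaining point.
\end{enumerate}
\end{protocol}

The true tuple is never discarded, so the output is correct. It remains to count the local computations.

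\begin{theorem}\label{th:main}
Fix integers $1\le s<\rho\le n$ and $c\ge0$ with $(n,\rho,c)\ne(s+2,s+1,s)$, and let $u=\rho-s$. Let $\A$ range over balanced $p\times n$ allocations with replication $\rho$. If $c<\lfloor s/u\rfloor$, then $c^*(\A)>c$ whenever $p>c\binom n\rho$. If $c\ge\lfloor s/u\rfloor$, then as $p\to\infty$ through multiples of $n$,
\[\frac1p\min_{\A}\kappa_1(\A,c)\longrightarrow\frac{n}{\min\{n-s,\;n-2s+cu\}}.\]
The limit is attained by Protocol~\ref{prot:one} on explicit allocations, in deterministic time polynomial in $n$, $p$ and $b$.
\end{theorem}

We first develop the decoder used in step~2, and prove the theorem in Section~\ref{ssec:proof}.

\subsection{List-Decoding Scheme}
The \emph{folded Wronskian} \cite{gk} of $F_1,\dots,F_d\in V$ is
\[\Delta(X)=\det\bigl[F_a(\gamma^hX)\bigr]_{1\le a\le d,\ 0\le h<d}.\]
It is nonzero when the $F_a$ are linearly independent. Indeed, a change of basis multiplies $\Delta$ by a nonzero constant, so we may assume that the degrees are distinct. The coefficient of $X^{\sum_a\deg F_a}$ is then a Vandermonde determinant in the distinct elements $\gamma^{\deg F_a}$.

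\begin{lemma}\label{lem:wronsk}
Let $G\subseteq V$ be graded, of dimension $d$ with $1\le d\le w$. Let $\nu_j$ be the dimension of the space of polynomials in $G$ that vanish on $P_j^-$. Then $\sum_jR_j\nu_j<d$.
\end{lemma}

\begin{proof}
Take a basis of $G$ each of whose elements lies in one slot, and let $\Delta\ne0$ be its folded Wronskian. Every row of the matrix is a power of $X$ times a row of polynomials of degree less than $M$. So $\Delta$ has at most $d(M-1)$ nonzero roots, counted with multiplicity.

Fix $j$, and change to a basis with $\nu_j$ elements vanishing on $P_j^-$. There are $\ell_j-w-d+1\ge R_jM$ points $\alpha$ with $\alpha,\gamma\alpha,\dots,\gamma^{d-1}\alpha\in P_j^-$. For each of them, $\nu_j$ rows are divisible by $X-\alpha$, so $(X-\alpha)^{\nu_j}$ divides $\Delta$. The $P_j$ are disjoint, and therefore $\sum_jR_jM\nu_j\le d(M-1)$.
\end{proof}

Different workers evaluate different polynomials, so the decoder of \cite{gw} does not apply directly. We use a homogeneous version of it. The gaps ensure that it acts on each slot separately.

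\begin{lemma}\label{lem:interp}
From the received messages one can compute, in polynomial time, a graded space $G\subseteq V^\circ$ with $\cL\subseteq G$ and $\dim G\le w$.
\end{lemma}

\begin{proof}
View $y_j$ as a function on $P_j$. We seek polynomials $Q_0,\dots,Q_w$ of degree at most $g$, not all zero, with
\[\sum_{h=0}^wQ_h(\alpha)\,y_j(\gamma^h\alpha)=0\quad(j\in[n],\ \alpha\in P_j^-).\]
There are $(w+1)(g+1)$ unknowns and at most $\kappa_0M+n(w+1)$ linear equations. A solution exists because
\[(w+1)(g+1-n)>\frac{4\kappa_0m}{g}\cdot\frac g2\ge\kappa_0M .\]

Define $LF=\sum_hQ_h(X)F(\gamma^hX)$ and $G=\{F\in V^\circ:LF=0\}$. The operator $L$ maps $V^\circ\cap V_i$ into $V_i$. So it commutes with every $\pi_i$ on $V^\circ$, and $G$ is graded. If $G$ had $w+1$ independent elements, then $(Q_0,\dots,Q_w)$ would lie in the kernel of their folded Wronskian matrix, which is nonsingular. Hence $\dim G\le w$.

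Let $x\in\cL$ and $B=\{j:f_j(x)\ne y_j\}$. For $j\notin B$, the polynomial $\pi^jLx=L\pi^jx$ vanishes on $P_j^-$. Suppose that $T=\{i:\pi_iLx\ne0\}$ is nonempty. The polynomials $\pi_iLx$ span a graded space of dimension $|T|\le p\le w$. For $j\in\cN(T)$, the polynomial $\pi^jLx$ is a nonzero element of that space. Lemma~\ref{lem:wronsk} gives $\sum_{j\in\cN(T)\setminus B}R_j<|T|$, contradicting \eqref{eq:cut}. So $Lx=0$.
\end{proof}

From now on $G$ denotes this space. Call a subspace $W\subseteq G$ \emph{light} if
\begin{equation}\label{eq:light}
\sum_j\dim f_j(W)\le(\dim W+1)\,s .
\end{equation}

\begin{lemma}\label{lem:prune}
(a) If $x^0,\dots,x^r\in\cL$ are affinely independent, then the differences $x^v-x^0$ span a light space.
(b) A translate $\mathcal H$ of a light space with $\mathcal H\supseteq\cL$ can be computed in deterministic polynomial time.
\end{lemma}

For (a), let $W$ be the span. Then $f_j(W)$ lies in the span of the vectors $f_j(x^v)-y_j$. Over all $j$ and $v$, at most $(r+1)s$ of these are nonzero. In particular, the affine hull of $\cL$ can serve as $\mathcal H$ if running time is ignored. Part (b) is proved in Appendix~\ref{app:prune}.

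For the rest of this section the rates are equal, $R_j=p/k$. Define the \emph{slack} of a nonempty set $T$ of sub-tasks by
\[\phi(T)=|\cN(T)|-s-k|T|/p .\]
The rates are admissible exactly when every slack is nonnegative. The next lemma turns a light space into a statement about the allocation alone.

\begin{lemma}\label{lem:flag}
Let $W$ be light, of dimension $r\ge1$. Then
\begin{equation}\label{eq:dim}
\sum_j\dim\pi^jW-\frac kp\sum_i\dim\pi_iW<(r+1)s .
\end{equation}
Moreover, there are nonempty sets $T_1,\dots,T_r\subseteq[p]$ with $\sum_v\phi(T_v)<s$, such that each $i$ lies in exactly $\dim\pi_iW$ of them.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:wronsk} to $\bigoplus_i\pi_iW\subseteq G$. This space contains $\pi^jW$, so $\nu_j\ge\dim\pi^jW-\dim f_j(W)$. Together with \eqref{eq:light}, this gives \eqref{eq:dim}.

Choose a basis $F_1,\dots,F_r$ of $W$ with strictly increasing degrees. Let $W_v=\operatorname{span}(F_1,\dots,F_v)$. For every linear map $\pi$,
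\begin{equation}\label{eq:jumps}
\dim\pi W=\bigl|\{v:\pi F_v\notin\pi W_{v-1}\}\bigr| .
\end{equation}
Put $T_v=\{i:\pi_iF_v\notin\pi_iW_{v-1}\}$. This set is nonempty, because it contains the sub-task whose slot holds the leading term of $F_v$. By \eqref{eq:jumps}, each $i$ lies in $\dim\pi_iW$ of the sets. If $j\in\cN(T_v)$, then $\pi^jF_v\notin\pi^jW_{v-1}$. So \eqref{eq:jumps} also gives $\sum_v|\cN(T_v)|\le\sum_j\dim\pi^jW$. Substituting into \eqref{eq:dim} yields $\sum_v\phi(T_v)<s$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ssec:proof}
We first give a criterion that applies to any allocation.

\begin{proposition}\label{prop:crit}
Let $0<k\le\min\{n-s,\,n-2s+cu\}$. Suppose that
\begin{equation}\label{eq:expand}
\phi(T)\ge\frac{s}{c+1}\quad\text{whenever }T\ne\emptyset,\ \cN(T)\ne[n].
\end{equation}
Then the rates $R_j=p/k$ are admissible, and Protocol~\ref{prot:one} uses at most $c$ local computations. Hence $\kappa_1(\A,c)\le pn/k$.
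\end{proposition}

\begin{proof}
If $\cN(T)=[n]$, then $\phi(T)\ge n-s-k\ge0$. So all slacks are nonnegative.

Let the space $\mathcal H$ of step~2 be a translate of the light space $W$, with $\dim W=r$. Every local computation lowers $\dim\mathcal H$, so we are done if $r\le c$. We are also done if some $i$ has $\dim\pi_iW>r-c$, since the first local computation then leaves dimension at most $c-1$.

Suppose instead that $r\ge c+1$ and $\dim\pi_iW\le r-c$ for all $i$. Take the sets $T_v$ of Lemma~\ref{lem:flag}. As $\sum_v\phi(T_v)<s$, condition \eqref{eq:expand} shows that at most $c$ of them have $\cN(T_v)\ne[n]$. Each of those still has $|\cN(T_v)|\ge\rho$. Also, $\sum_v|T_v|\le(r-c)p$. Therefore
\begin{align*}
\sum_v\phi(T_v)&\ge r(n-s)-c(n-\rho)-k(r-c)\\
&=(r-c)(n-s-k)+cu\\
&\ge n-s-k+cu\ \ge\ s,
\end{align*}
which is a contradiction. The bound on $\kappa_1$ follows from \eqref{eq:cost}.
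\end{proof}

We apply this to two balanced allocations. The \emph{complete} allocation has one row for each $\rho$-subset of $[n]$. The \emph{extended cyclic} allocation has one row $I\cup\{j\}$ for each cyclic interval $I$ of length $\rho-1$ and each $j\notin I$. It has only $n(n-\rho+1)$ rows. Stacking copies of an allocation does not affect \eqref{eq:expand}.

\begin{lemma}\label{lem:alloc}
Let $c\ge\lfloor s/u\rfloor$ and $k=\min\{n-s,\,n-2s+cu\}$. Condition \eqref{eq:expand} holds for the extended cyclic allocation if $un\ge2\rho$. It holds for the complete allocation unless $(n,\rho,c)=(s+2,s+1,s)$.
\end{lemma}

The calculation is in Appendix~\ref{app:alloc}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Every allocation has $\beta\le\binom n\rho$ distinct rows. The claim for $c<\lfloor s/u\rfloor$ is thus Proposition~\ref{prop:attack}(a). Let $c\ge\lfloor s/u\rfloor$. The lower bound follows from Proposition~\ref{prop:attack}(b) if $cu<s$, and from Proposition~\ref{prop:cut} and Remark~\ref{rem:cyclic} if $cu\ge s$.

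For the upper bound, let $p'$ be the least multiple of $n\binom n\rho$ with $p'\ge p$. Stack copies of the complete allocation to obtain $p'$ rows. By Lemma~\ref{lem:alloc} and Proposition~\ref{prop:crit}, this allocation has $\kappa_1\le p'n/k$. Its rows split into blocks, each formed by the $n$ rotations of one $\rho$-set, and each block is balanced. Delete $(p'-p)/n$ blocks and treat their results as zero. The remaining allocation is balanced, and $p'/p\to1$. The running time follows from Lemmas~\ref{lem:interp} and~\ref{lem:prune}, since $q\le22npb$.
\end{proof}

\subsection{Computation and Communication Performance}
Table~\ref{tab} compares the optimum with full communication. By \eqref{eq:cost}, the overhead for finite $b$ is small once $b\gg n\log(npb)$. If $u\ge2$ or $n\ge2\rho$, the extended cyclic allocation reaches these values with at most $n^2$ sub-tasks.

\begin{table}[htbp]
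\centering
\caption{One-shot communication per sub-task for long results}\label{tab}
\begin{tabular}{c|c|c|c}
$(n,s,\rho)$ & \cite{rkp} & $c=\lfloor s/u\rfloor$ & $c=\lceil s/u\rceil$\\\hline
$(10,4,7)$ & $7$ & $2.00$ \ $(c=1)$ & $1.67$ \ $(c=2)$\\
$(100,10,13)$ & $13$ & $1.12$ \ $(c=3)$ & $1.11$ \ $(c=4)$\\
$(100,40,65)$ & $65$ & $2.22$ \ $(c=1)$ & $1.67$ \ $(c=2)$
\end{tabular}
\end{table}

\begin{rem}
For $\rho=n$, condition \eqref{eq:expand} is vacuous. Taking $s\le n/2$ and $c=1$ gives an explicit code of length $n$ whose rate tends to $1-s/n$ as $b\to\infty$. It corrects any $s$ errors with certainty, provided that the decoder may read one of the $p$ message symbols, chosen after reception.
\end{rem}

\begin{rem}
In the excluded case $(n,\rho,c)=(s+2,s+1,s)$ the lower bound still holds, but we do not prove a matching upper bound. The same communication is attained with $c=s+1$.
\end{rem}

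\section{Arbitrary and Random Allocations}\label{sec:given}
For a given allocation, $c^*(\A)$ can be smaller than $\lfloor s/u\rfloor$ \cite{rkp}. We now show how to keep this saving.

A \emph{table} lists a claimed result for every worker and each of its sub-tasks, with all claims of honest workers correct. Claims that are not $b$-bit strings are replaced by zero. A central node that has a table can run any protocol internally, by playing each worker according to its claims. It can therefore finish with $c^*(\A)$ local computations and no further communication.

\subsection{Two-Round Protocol}
\begin{protocol}[Two-round protocol]\label{prot:two}\leavevmode
\begin{enumerate}
\item Each worker $j$ sends $f_j(x)$, for admissible rates with sum $\ke(\A)$. Compute the space $G$ of Lemma~\ref{lem:interp}.
\item In each slot $i$, choose $\dim\pi_iG$ monomials whose coefficients determine an element of $\pi_iG$. Send the chosen exponents to all workers.
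\item Each worker $j$ returns the coefficients of $\pi^jx$ at these exponents. For $i\in\cD_j$, its claim is the element of $\pi_iG$ with the returned coefficients.
\item Finish from the resulting table.
\end{enumerate}
\end{protocol}

A related use of a short exchange to settle a low-dimensional uncertainty appears in secure message transmission \cite{ks}.

\begin{theorem}\label{th:two}
For every allocation $\A$ with replication $\rho=s+u$, balanced or not, and every $c\ge c^*(\A)$,
\[\ke(\A)-c\rho/u\le\kappa_\infty(\A,c)\le\ke(\A).\]
Protocol~\ref{prot:two} attains the upper bound with $c^*(\A)$ local computations.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:cut}. The true tuple lies in $G$, so honest claims are correct and step~3 yields a table. There are $\dim G\le w$ exponents, and each fits into one field element. The second round thus costs at most $2nw\le10\kappa_0m\sqrt{n/m}$ field elements, and \eqref{eq:cost} still holds.
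\end{proof}

On the cyclic allocations of \cite{rkp}, this lowers the total traffic for long results from at least $p\rho$ to $pn/(n-s)$, with no additional local computation.

\subsection{One-Shot Performance on Random Allocations}
Proposition~\ref{prop:attack}(b) shows that the second round cannot always be dropped. For random allocations with a sufficient honest majority, one local computation can replace it.

\begin{theorem}\label{th:random}
Let $u\le s$ and $z=\lceil(n/\rho)\ln(8n^2)\rceil$, and suppose that $n\ge2s+5z+1$. Let $p=\lambda n$ with $\lambda\ge64n^7$. Let the rows of $\A$ be the $n$ rotations of each of $\lambda$ independent uniformly random $\rho$-subsets of $[n]$. Then, with probability at least $1-e^{-n}$,
\[\kappa_1\bigl(\A,\,c^*(\A)+1\bigr)\le\frac{pn}{n-s-1}.\]
\end{theorem}

The condition on $n$ holds, for instance, when $n$ is large, $s\le0.49n$ and $\rho\ge C\ln n$ for a large constant $C$. We have not optimized $\lambda$, and we make no claim about running time here. The proof is in Appendix~\ref{app:random}. It shows that one well-chosen local computation leaves only candidates that differ in very few sub-tasks. On such candidates the encoders lose no information, so the messages determine a table.

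\appendix

\subsection{Proof of Proposition~\ref{prop:cut}}\label{app:cut}
Only the second inequality needs proof. Run a protocol with communication $\kappa$ on a uniformly random $x$, with all workers honest. Let $\Pi_j$ be the string of bits exchanged on link $j$. Let $C$ be the set of locally computed sub-tasks, and put $\theta_i=\Pr[i\in C]$, so that $\sum_i\theta_i\le c$.

Fix a nonempty $T$ and a set $B$ of at most $s$ workers. We claim that $x$ is determined by
\[(x_i)_{i\notin T},\quad C,\quad(x_i)_{i\in C\cap T},\quad(\Pi_j)_{j\in\cN(T)\setminus B}.\]
Suppose that $x$ and $x'$ give the same data. Let the truth be $x'$, and let the workers of $B$ follow the protocol on $x$. By induction on time, the central node sees exactly the honest run on $x$. Indeed, workers in $B$ or outside $\cN(T)$ use the same results as in that run. Every other worker has the same link history in the two honest runs, so it replies as in that history. Finally, $x$ and $x'$ agree on $C$. The output is therefore $x$, and correctness forces $x=x'$.

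Taking entropies gives
\[b|T|\le p+b\sum_{i\in T}\theta_i+\sum_{j\in\cN(T)\setminus B}H(\Pi_j).\]
Each $i\in T$ is held by at least $u$ workers outside $B$. Hence the rates
\[R_j=\frac{H(\Pi_j)+p}{b}+\frac1u\sum_{i\in\cD_j}\theta_i\]
are admissible. Since $H(\Pi_j)\le\mathbb E|\Pi_j|+\log_2(\kappa b+1)$, their sum is at most
\[\kappa+\frac{c\rho}{u}+\frac{n\,(p+\log_2(\kappa b+1))}{b}.\]
Letting $b\to\infty$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:prune}(b)}\label{app:prune}
Let $\hat G=G\oplus\F$, and define linear maps $e_j(F,\mu)=f_j(F)-\mu y_j$ on it. For a subspace $U\subseteq\hat G$, put
\[\psi(U)=s\dim U-\sum_j\dim e_j(U).\]
Let $U$ have the largest dimension among the maximizers of $\psi$. Then $\psi(U)\ge\psi(\{0\})=0$.

If $x\in\cL$, then $e_j(x,1)\ne0$ for at most $s$ workers. If $(x,1)$ were outside $U$, adjoining it would raise the dimension without lowering $\psi$. So $\cL\subseteq\mathcal H:=\{F:(F,1)\in U\}$. The set $\mathcal H$ is a translate of $W=\{F:(F,0)\in U\}$, and $\dim U=\dim W+1$. The space $W$ is light because
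\[\sum_j\dim f_j(W)\le\sum_j\dim e_j(U)\le s\dim U .\]

To compute $U$, we use the following theorem \cite{iqs,hh}. \emph{Given matrices spanning a linear space $\mathcal B$ over a finite field, one can find in deterministic polynomial time a subspace $Z$ of their domain that maximizes $\dim Z-\dim\mathcal B(Z)$.} Here $\mathcal B(Z)$ is the span of the images of $Z$ under all elements of $\mathcal B$. Rectangular matrices are handled by padding with zeros.

The reduction follows the one used for Brascamp--Lieb inequalities in \cite{ggow}. Put $h=\dim\hat G+1$ and $a=hs+1$. Since $\psi$ takes integer values, it suffices to maximize
\[h\psi(U)+\dim U=a\dim U-h\sum_j\dim e_j(U).\]
Let $\mathcal B$ be spanned by the maps
\[\hat G\otimes\F^{a}\longrightarrow\bigoplus_j\F^{\ell_j}\otimes\F^{h}\]
that equal $e_j\otimes E$ in one summand $j$ and zero in the others, where $E$ ranges over a basis of the $h\times a$ matrices. View $\hat G\otimes\F^a$ as $\hat G^a$. For a subspace $Z$ of it, let $U$ be the span of the components of its elements. Then $\mathcal B(Z)=\bigoplus_je_j(U)\otimes\F^h$. Also $\dim Z\le a\dim U$, with equality for $Z=U^a$. So an optimal $Z$ yields an optimal $U$.\qed

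\subsection{Proof of Lemma~\ref{lem:alloc}}\label{app:alloc}
Put $t=n-\rho$. If $t=0$ the condition is vacuous, so let $t\ge1$. Put $\eta=(c+1)u-s\ge1$ and $h=\min\{u,\eta\}$, so that $k=t+h$. We have $(s+\eta)h\le\eta\rho$, because $sh\le s\eta$ and $\eta h\le\eta u$. Hence
\[\frac{s}{c+1}=u-\frac{\eta u}{s+\eta}\le u-\frac{uh}{\rho}.\]

Let $|\cN(T)|=\rho+a$ with $0\le a\le t-1$. Then $|T|/p\le\tau(a)$, where
\[\tau(a)=\frac{(a+1)(a+2)}{n(t+1)}\quad\text{or}\quad\tau(a)=\binom{\rho+a}{\rho}\Big/\binom n\rho\]
for the extended cyclic and the complete allocation, respectively. In the first case, $\cN(T)$ contains at most $a+2$ intervals of length $\rho-1$, and each extends within $\cN(T)$ in $a+1$ ways.

Since $\phi(T)\ge u+a-k\tau(a)$, it suffices to show that
\begin{equation}\label{eq:ends}
k\tau(a)-a\le uh/\rho .
\end{equation}
Both functions $\tau$ are convex, so only the endpoints need checking.

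\emph{The endpoint $a=0$.} As $k\le h(t+1)$, it is enough that $\rho(t+1)\tau(0)\le u$. For the extended cyclic allocation this is the hypothesis $un\ge2\rho$. For the complete allocation with $t\ge2$, it follows from $\rho\ge2$ and
\[\binom n\rho\ge\binom n2=\binom\rho2+\rho t+\binom t2\ge\rho(t+1).\]
For the complete allocation with $t=1$, it reads $2\rho/n\le u$, which holds when $u\ge2$.

\emph{The endpoint $a=t-1$, for $t\ge2$.} In both allocations $\tau(t-1)=t/n$. The left side of \eqref{eq:ends} is
\[1-\frac{t(\rho-h)}{\rho+t}\le1-\frac{2(\rho-h)}{\rho+2}=\frac{2h+2-\rho}{\rho+2}.\]
Now \eqref{eq:ends} follows from
\[\rho(2h+2-\rho)\le(h+1)^2\le4h^2\le uh(\rho+2).\]

This leaves the complete allocation with $t=u=1$, where $c\ge s+1$ by assumption. Here $k=2$ and $n=s+2$, so directly $\phi(T)\ge1-2/n=s/(s+2)\ge s/(c+1)$.\qed

\subsection{Proof of Theorem~\ref{th:random}}\label{app:random}
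Use the rates $R_j=p/k$ with $k=n-s-1\ge s+5z$, and put $\varepsilon=1/(4n^2)$.

\emph{Step 1: Expansion.} With probability at least $1-e^{-n}$, both of the following hold.
\begin{enumerate}
\item[(i)] $\phi(T)\ge1/4$ for every nonempty $T$.
\item[(ii)] Any $a\le z$ workers together hold at least $(1-\varepsilon)pa/z$ distinct sub-tasks.
\end{enumerate}
For $S\subseteq[n]$, the fraction of rows contained in $S$ is an average of $\lambda$ independent $[0,1]$-valued variables with mean $\binom{|S|}{\rho}/\binom n\rho$. By Hoeffding's inequality, it exceeds this mean by more than $1/(8n^3)$ with probability at most $e^{-2n}$. With probability at least $1-e^{-n}$ this happens for no $S$, which we now assume.

The function $\nu-s-k\binom\nu\rho/\binom n\rho$ is concave on $\rho\le\nu\le n$. It equals $1$ at $\nu=n$. It is at least $1/2$ at $\nu=\rho$, because $2\le\rho\le n-2$. Since $k/(8n^3)\le1/4$, this proves (i).

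A random row meets a given set of $a\le z$ workers with probability at least $1-(1-\rho/n)^a$. By concavity in $a$ and the choice of $z$, this is at least $(1-\varepsilon/2)a/z$. Since $1/(8n^3)\le\varepsilon/(2z)$, this proves (ii).

By (i), the rates are admissible. Fix $x^0\in\cL$. By (i) and Lemmas~\ref{lem:prune}(a) and~\ref{lem:flag}, the span of $\cL-x^0$ has dimension less than $4s$.

\emph{Step 2: A space that many sub-tasks resolve.} Choose a maximal sequence $F_1,\dots,F_r\in\cL-x^0$ such that, with $W_v=\operatorname{span}(F_1,\dots,F_v)$, each set
\[Y_v=\{j:\pi^jF_v\in\pi^jW_{v-1}\}\]
has fewer than $3z$ elements. As $3z\le n$, the $F_v$ are independent, so $W=W_r$ is light. Put
\[Z_v=\{i:\pi_iF_v\in\pi_iW_{v-1}\},\qquad\Gamma=[p]\setminus\bigcup_vZ_v .\]
For $i\in\Gamma$, the map $\pi_i$ is injective on $W$.

We claim that $|\Gamma|>p/n$. This is clear if $r=0$, so let $r\ge1$. Every sub-task held by a worker of $Y_v$ lies in $Z_v$, so (ii) gives $|Z_v|/p\ge|Y_v|/(4z)$. By \eqref{eq:dim} and \eqref{eq:jumps},
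\[\sum_v\Bigl(n-|Y_v|-k+\frac{k|Z_v|}{p}\Bigr)<(r+1)s .\]
As $n-k\ge s$, we get $(k-4z)\sum_v|Z_v|/p<s$. Thus $\sum_v|Z_v|/p<s/(s+1)\le1-1/n$, which proves the claim.

\emph{Step 3: Every candidate is close to $x^0+W$.} Let $x\in\cL$. By maximality, there are at least $3z$ workers $j$ for which some $F^{(j)}\in W$ satisfies $\pi^j(x-x^0)=\pi^jF^{(j)}$. Fix such an $F^{(j)}$ for each of them, and group these workers by its value.

Suppose that every group has fewer than $z$ members. Then the groups can be split into two families with at least $z$ workers each. By (ii), all but at most $2\varepsilon p<|\Gamma|$ sub-tasks are held by both families. So some $i\in\Gamma$ is held by workers $j,j'$ from different groups. Then $\pi_iF^{(j)}=\pi_iF^{(j')}$, contradicting injectivity.

Some group therefore has at least $z$ members. By (ii),
\[x=x^0+F_x+\delta_x,\]
where $F_x\in W$ and $\delta_x$ is nonzero in at most $\varepsilon p$ slots.

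\emph{Step 4: One local computation gives a table.} The $\delta_x$ lie in the span of $\cL-x^0$, so fewer than $4s$ of them span the rest. Together they are nonzero in at most $4s\varepsilon p<|\Gamma|$ slots. Locally compute a sub-task $i\in\Gamma$ in whose slot every $\delta_x$ vanishes. Call $x\in\cL$ a \emph{survivor} if it agrees with the result. By injectivity, all survivors have the same $F_x$. So any two differ in at most $2\varepsilon p<p/k$ slots.

Let $x,x'$ be survivors with $f_j(x)=f_j(x')$. Then $\pi^jx=\pi^jx'$. Otherwise Lemma~\ref{lem:wronsk}, applied to the span of the slot components of $x-x'$, would give $p/k<2\varepsilon p$.

All survivors consistent with $y_j$ thus agree on $\cD_j$. Take their common values as the claims of worker $j$, and take zeros if there is no such survivor. The true tuple is a survivor consistent with every honest message, so these claims form a table. The central node finishes with at most $c^*(\A)$ further local computations, and the communication is given by \eqref{eq:cost} with $\kappa_0=pn/k$.\qed

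\end{document}
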